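# Combinatorial Reinforcement Learning with Forward-Looking Users

Claude

*Autonomous unpublished manuscript*

## Abstract

We study combinatorial reinforcement learning in which an agent offers assortments to a user who plans ahead. The user knows the agent's policy and follows the dynamic logit model, so her present choice depends on the assortments promised for later. Discount factor zero gives the multinomial logistic (MNL) preference model of Lee and Oh (2025). Planning ahead creates an obstacle to exploration: the user may refuse to enter a region until she is promised something that the agent can only learn by going there. We prove that this obstacle forces exponentially many episodes, in the horizon $H$, on every algorithm that announces deterministic or Markov policies. We then show that policies with both memory and randomization overcome it. For linear MDPs with unknown transitions, rewards and bounded linear utilities, our algorithm MNL-LEX runs in polynomial time. Its regret over $K$ episodes is $\widetilde O(\sqrt K)$ times a polynomial in $H$ and the feature dimensions. The guarantee holds against the best history-dependent randomized policy, for every discount factor and assortment size, without any coverage assumption.

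## 1 Introduction

In combinatorial reinforcement learning (RL) with preference feedback, an agent repeatedly offers a set of items, a user picks one, and the chosen item determines the reward and the next state. Ie et al. (2019) used this framework to optimize long-term engagement, and Lee and Oh (2025) gave its first regret guarantees. Both works split the value of an assortment into choice probabilities and long-term item values.

This split assumes that only the agent looks ahead. Yet a learner starts a difficult course because of what follows it, and a customer stays loyal because of future offers. The standard description of such behavior is the dynamic logit model (Rust, 1987), the multi-step form of the MNL model.

Against such a user, future assortments become incentives. Take one state and one item of utility zero, and reward the agent only if the item is chosen at the first step. Every Markov policy earns at most $1/2$. If the user does not discount, a policy that keeps offering the item only after it has been chosen earns $1-1/(1+2^{H-1})$.

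We ask whether combinatorial RL remains statistically and computationally tractable for these users. There are three challenges.

**(1)** Optimism does not produce exploration. An agent may believe that an unvisited state is attractive, but the user knows better and never goes there.

**(2)** Choice probabilities depend on the whole continuation policy, so there is no Bellman equation for scalar item values.

**(3)** Continuation values can be of order $H$. Even with bounded utilities, the curvature constant $\kappa$ of MNL analyses can therefore be $e^{-\Omega(H)}$.

**Technical novelties.** For challenge (1), we use the fact that a logit user values having options. Offering any $M$ items for the rest of the episode is worth a known minimum amount to her, whatever her tastes. We turn this into a lottery prize, drawn at each step for as long as she follows a path selected by the agent. A drawing probability inversely proportional to her effective remaining horizon secures her compliance, and it interrupts the path rarely enough to cost only a polynomial factor (Lemma B.3). For challenge (2), we run least-squares value iteration on planar sets that record the values of both parties. For challenge (3), rare one-step experiments make the utility error small enough to linearize the agent's value. The remaining first-order error is learned from ordinary returns.

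Our contributions are as follows.

- We propose MNL-LEX, a polynomial-time algorithm with regret $\widetilde O\big((d+d^{\rm lin})^5H^{O(1)}\sqrt K\big)$ for bounded utilities (Theorem 5.1). Here $d$ and $d^{\rm lin}$ are the dimensions of the utility and MDP features. To our knowledge, this is the first guarantee against a forward-looking logit user with unknown utilities and dynamics in which both regret and running time are polynomial in the horizon.
- We prove that algorithms announcing only deterministic or Markov policies have linear regret for $e^{\Omega(H)}$ episodes, even with known dynamics. The same holds for all algorithms once utilities may be of order $\log H$ (Theorem 5.2).

## 2 Related Work

**Combinatorial RL and MNL bandits.** Lee and Oh (2024) obtained nearly minimax regret for contextual MNL bandits. Lee and Oh (2025) added transitions and unknown item values. In both works the user's choice probabilities are independent of the agent's future policy.

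**Stackelberg RL.** The closest work is Chen, Wang and Yang (2023), who study a leader facing a quantal-response follower with unobserved rewards. For a farsighted follower they use model-based optimistic maximum likelihood over Markov policies. Their computationally efficient algorithms require a myopic follower, and the recent work of Zhang (2026) also treats the myopic case. Bilevel RL methods estimate gradients of the leader's objective against an entropy-regularized follower (Thoma et al., 2024; Kudo et al., 2026). They optimize locally, whereas our benchmark is the global optimum.

**Planning with promises.** Tracking both players' continuation values goes back to Spear and Srivastava (1987) and Abreu, Pearce and Stacchetti (1990). Gan et al. (2023) approximate such value sets in tabular problems with an exactly best-responding agent, and obtain $\widetilde O(K^{2/3})$ regret under unknown transitions. Our planner follows this tradition.

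We also borrow the distinction between known and unknown states (Kearns and Singh, 2002), polytope confidence sets (Dani, Hayes and Kakade, 2008), and policy replay (Zanette and Wainwright, 2022; Wang et al., 2023).

## 3 Problem Setting

### 3.1 Combinatorial MDPs with Announced Policies

The state space is countable, and the item set is $\{a_0,a_1,\dots,a_N\}$, where $a_0$ is the outside option. An assortment contains $a_0$ and at most $M$ other items, with $1\le M\le N$. The assortment $\{a_0\}$ is allowed.

Each of $K$ episodes has a new user, lasts $H$ steps, and starts at a fixed state $s_1$. The agent first announces a *policy* and commits to it. A policy maps the public history, including the current state, to a distribution over pairs consisting of an assortment and a public message from a countable set. Messages have no direct effect on payoffs. They let the agent display the outcomes of its lotteries.

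If the user chooses $a$ in state $s$ at step $h$, the agent observes her choice, receives $r_h(s,a)\in[0,1]$, and the state moves according to $\mathbb P_h(\cdot\mid s,a)$.

A policy is *deterministic* if it never randomizes. It is *Markov* if its output distribution depends only on $(h,s)$.

### 3.2 Dynamic Multinomial Logistic Preference Model

A *node* $x$ is a public history ending with the current offer.

**Assumption 3.1 (Dynamic logit user).** The user has utilities $u_h(s,a)=\phi(s,a)^\top\theta_h^\star$. The features $\phi(s,a)\in\mathbb R^d$ are known, with $\|\phi\|_2\le1$ and $\phi(s,a_0)=0$. The parameters are unknown, with $\|\theta^\star_h\|_2\le B$. Her discount factor $\beta\in[0,1]$ is known. At a node $x$ with step $h$, state $s$ and assortment $A$, she chooses $a$ with probability $\mathcal P(a\mid x)=e^{U(x,a)-\ell(x)}$, where

$$
U(x,a)=u_h(s,a)+\mathbb E[W(x')\mid x,a],\qquad 
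\ell(x)=\log\sum_{a\in A}e^{U(x,a)},\qquad W(x)=\beta\,\ell(x). \tag{1}
$$

Here $x'$ is the next node under the announced policy, and $W=0$ after step $H$.

This is the optimal behavior of a user who knows the environment and receives independent Gumbel utility shocks. For a history $y$ at which the offer has not yet been drawn, write $W(y)=\mathbb E[W(x)\mid y]$. Backward induction gives

$$0\le W\le \bar W:=H(B+\log(M+1)).$$

Let $V^\pi$ be the agent's expected total reward, and let $V^\star=\sup_\pi V^\pi$ over all policies. If $\pi^k$ is announced in episode $k$, then $\mathrm{Regret}(K)=\sum_{k=1}^K(V^\star-V^{\pi^k})$.

### 3.3 Linear Function Approximation

**Assumption 3.2 (Linear MDP; Jin et al., 2020).** There are known features $\psi(s,a)\in\mathbb R^{d^{\rm lin}}$ with $\|\psi\|_2\le1$ such that $\mathbb P_h(\cdot\mid s,a)=\langle\psi(s,a),\mu_h(\cdot)\rangle$ and $r_h(s,a)=\langle\psi(s,a),w_h\rangle$. The parameters are unknown, and both $\|w_h\|_2$ and $\|\sum_s|\mu_h(s)|\|_2$ are at most $\sqrt{d^{\rm lin}}$.

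## 4 Algorithm

Let $\delta$ be the failure probability. Let $c_1,c_2,c_3$ be sufficiently large constants, chosen in this order and depending only on $B$. Set

$$
\begin{gathered}
D=d+d^{\rm lin},\qquad L=4H(B+2+\log(M+1)),\qquad \iota=\log(KDL/\delta),\qquad \rho=K^{-1/2},\\
\omega=\log(1+Me^{-B}),\qquad \gamma=B+3+3(B+1)^2/\omega,\qquad \zeta=(2e^2LH^2)^{-\gamma},\\
\lambda=c_1D\iota,\qquad \alpha=c_2LD\sqrt\iota,\qquad m_0=\frac1{12H^2\alpha},\qquad C=\frac{c_3L^{10}\alpha^2\sqrt K}{\zeta}.
\end{gathered}
$$

The algorithm uses three ways of finishing an episode.

- To **idle** is to offer $\{a_0\}$ at every remaining step. This has user value zero.
- To award the **prize** is to offer $\{a_0,\dots,a_M\}$ at every remaining step.
- To **probe** is to offer $\{a_0,a\}$ once and then idle, where $a$ attains the maximum in (2) below. For $a\ne a_0$, the response is a logistic sample with log-odds $u_h(s,a)$.

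> **Algorithm 1: MNL-LEX (dynamic MNL model with Lottery EXploration)**
>
> For phases $i=1,2,\dots$, until $K$ episodes have been played:
> 1. Replay the earlier policies to collect fresh data.
> 2. Construct $2dH$ candidate utility parameters.
> 3. Compute a plan for each candidate and keep the most optimistic one.
> 4. Add probes and lotteries to this plan, obtaining a policy $\pi_i$.
> 5. Run $\pi_i$ until the stopping rule fires. These $n_i$ episodes are the *main episodes* of the phase.

**Step 1. Replay and uncertainty.** For each $h\in\{0,\dots,H\}$, form a dataset $\mathcal D_h$ by running every earlier policy $\pi_{i'}$ for $n_{i'}$ new episodes.

From the main episodes of earlier phases, form two matrices for each step $h$. The matrix $\Lambda_h=\lambda I+\sum\psi\psi^\top$ sums over the items chosen at step $h$. The matrix $G_h=\lambda I+\sum\phi\phi^\top$ sums over the items probed at step $h$. Define

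$$
m_h(s)=\max_a\max\big\{\|\phi(s,a)\|_{G_h^{-1}},\ \|\psi(s,a)\|_{\Lambda_h^{-1}}\big\}. \tag{2}
$$

A state is *known* at step $h$ if $m_h(s)\le m_0$. We use the bonuses

$$b_h(s,a)=\alpha\|\psi(s,a)\|_{\Lambda_h^{-1}},\qquad \Gamma_h(s)=5H^4\alpha^2m_h(s)^2.$$

**Step 2. Candidate parameters.** Let $\hat\theta_h$ be the logistic maximum likelihood estimate, over the ball of radius $B$, from the step-$h$ probes in $\mathcal D_0$. Each earlier phase has recorded a pair $(g_{i'},y_{i'})$, defined in Step 5. Let $\bar\theta\in\mathbb R^{dH}$ minimize

$$
\mathcal L(\theta)=\sum_h\|\theta_h-\hat\theta_h\|_{G_h}^2+C^{-2}\sum_{i'<i}(y_{i'}-g_{i'}^\top\theta)^2 .
$$

Put $\Omega=\mathrm{diag}(G_1,\dots,G_H)+C^{-2}\sum_{i'<i}g_{i'}g_{i'}^\top$. The candidates are $\bar\theta\pm\frac\alpha2\Omega^{-1/2}e_l$ for $l\in[dH]$.

**Step 3. Value iteration for both parties.** Take $J=\lceil9L/\rho\rceil$ equally spaced unit vectors $v_j\in\mathbb R^2$, with $v_1=(1,0)$. An index $j$ is called a *mode*. It specifies a trade-off between the agent's value and the user's value.

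Fix a candidate $\theta$. We construct pairs $z_{h,j}(s)=(V_{h,j}(s),W_{h,j}(s))$ backward from $z_{H+1,j}=0$. Using $\mathcal D_h$, regress $(r_h,0)+z_{h+1,j}(s_{h+1})$ on $\psi(s_h,a_h)$ with ridge parameter $\lambda$. Call the fitted function $\hat z_{h,j}$, and define the polygon

$$
Z_h(s,a)=\big(\Gamma_h(s),\,\phi(s,a)^\top\theta_h\big)+\operatorname{conv}\{\hat z_{h,j}(s,a):j\in[J]\}+(b_h(s,a)+2\rho)[-1,1]^2. \tag{3}
$$

At an unknown state, $z_{h,j}(s)$ maximizes $\langle v_j,\cdot\rangle$ over $[0,H]\times[0,\bar W]$. At a known state, select an assortment $A$ and points $(Q_a,U_a)\in Z_h(s,a)$, $a\in A$, so that

$$
z_{h,j}(s)=\Big(\sum_{a\in A}\widetilde{\mathcal P}(a)Q_a,\ \ \beta\log\sum_{a\in A}e^{U_a}\Big),\qquad \widetilde{\mathcal P}(a)\propto e^{U_a}, \tag{4}
$$

maximizes $\langle v_j,\cdot\rangle$ up to an additive error $\rho$. Appendix A does this deterministically in polynomial time, and it is called only at states where the answer is needed. The convex weights that represent $(Q_a,U_a)$ in (3) form a distribution $\chi_a$ over next modes.

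Keep the candidate $\theta^i$ with the largest $V_{1,1}(s_1)$, and denote this value by $\widetilde V_i$.

**Step 4. Exploration policy.** The policy $\pi_i$ starts by following the plan in mode 1. When it arrives at step $h$, state $s$ and mode $j$ with the plan in force, it acts as follows.

- With probability $\rho$ it probes, and with probability $\rho$ it starts an *escort*.
- Otherwise, if $s$ is unknown, it idles. We call this an *exit*.
- Otherwise it offers the planned assortment, observes the choice $a$, and draws the next mode from $\chi_a$.

An escort leads the real user along the path that the planner expects her to take. Put

$$
f_h=\sum_{l=1}^{H-h+1}\beta^l,\qquad q_h=\min\Big\{\frac12,\ \frac{1+2B/\omega}{1+f_{h+1}}\Big\}.
$$

At an unknown state, the escort awards the prize with probability $1/2$ and otherwise probes. At a known state, it awards the prize with probability $q_h$. Otherwise it draws $a\sim\widetilde{\mathcal P}$ and offers $\{a_0,a\}$. If the user chooses $a$, the escort continues with a mode drawn from $\chi_a$. If she does not, the policy idles.

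All modes and lottery outcomes are displayed as messages.

**Step 5. Stopping rule.** In a main episode, let $\tau$ be the step at which the plan is left, with $\tau=H+1$ if it is never left. Let $R$ be the total reward, and let

$$
I=\sum_{h=1}^H\|\psi(s_h,a_h)\|^2_{\Lambda_h^{-1}}+\sum_{(h,a)\text{ probed}}\|\phi(s_h,a)\|^2_{G_h^{-1}} .
$$

Define $\hat g\in\mathbb R^{dH}$ by its blocks

$$
\hat g_{h'}=\mathbf 1\{h'<\tau\}\,\phi(s_{h'},a_{h'})\sum_{h\le h'}\beta^{h'-h}\big(Q_{a_h}-V_{h,j_h}(s_h)\big). \tag{5}
$$

The phase ends as soon as $\sum I\ge1$ or $\|\sum\hat g\|_{\Omega^{-1}}\ge C$, where sums run over its main episodes. Record

$$g_i=\sum\hat g,\qquad y_i=\sum(R-\widetilde V_i)+g_i^\top\theta^i.$$

## 5 Main Results

### 5.1 Polynomial Regret in Polynomial Time

**Theorem 5.1 (Regret upper bound of MNL-LEX).** Suppose Assumptions 3.1 and 3.2 hold. For every $\beta\in[0,1]$, with probability at least $1-\delta$, MNL-LEX runs in time $\mathrm{poly}(K,N,D,L,\iota)$ and satisfies

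$$
\mathrm{Regret}(K)\le c_B\,\iota^{7/2}D^5L^{16+3\gamma}\sqrt K=\widetilde O\big((d+d^{\rm lin})^5H^{16+3\gamma}\sqrt K\big),
$$

where $c_B$ depends only on $B$.

**Discussion of Theorem 5.1.** The proof is in Appendix B. Under the condition $B=O(1)$ of Lee and Oh (2025), the exponent $\gamma$ is bounded by a constant for all $M$. It decreases toward $B+3$ as $M$ grows, since larger assortments make the prize more valuable.

The regret bound is independent of the numbers of states and items, and it has no lower-order term exponential in $H$. The rate $\sqrt K$ is optimal already for $H=1$, which is an MNL bandit (Lee and Oh, 2024). We have not optimized the exponents of $D$ and $H$.

### 5.2 Exponential Lower Bounds

**Theorem 5.2 (Regret lower bounds).** There is an absolute constant $c>0$ such that the following holds for every sufficiently large even $H$. In each case below, there is a family of instances on which the algorithm's worst-case expected regret is at least $\frac16\min\{K,e^{cH}\}$.

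1. $B=8$, and each policy announced by the algorithm is either deterministic or Markov.
2. $B=2\log H$, and the algorithm is unrestricted.

The instances have $\beta=1$, $N=2$, $M=1$ and $d=d^{\rm lin}=2$. Their transitions and rewards are known, and the total reward lies in $[0,1]$.

**Discussion of Theorem 5.2.** The proof is in Appendix C. In case 1, the algorithm may be computationally unbounded and may randomize over which policy it announces. For $K\le e^{cH}$, the bound holds even against the best deterministic Markov policy. Theorem 5.1 applies to the same instances. Thus memory and randomization within an episode give an exponential gain in learning, even when the benchmark uses neither.

In case 2, the constant $1/\kappa$ of the myopic model is only $O(H^2)$. Hence no regret bound of the form $\mathrm{poly}(D,H,1/\kappa)\sqrt K$ is possible for forward-looking users, in contrast to the myopic case.

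### 5.3 Technical Comparisons to Related Work

**Comparison to Lee and Oh (2025).** Their algorithm explores through deterministic optimistic policies, which Theorem 5.2 rules out here. Our analysis must instead bound the probability of paths that the planner expects and the real user avoids. For $\beta=0$, their bounds are much sharper, and they allow general function classes and arbitrary initial states.

**Comparison to Chen, Wang and Yang (2023).** They also split the response error into first- and second-order terms, in a more general class of games. In our setting, no analysis confined to Markov commitments can give polynomial dependence on $H$. We obtain it by using the probes and prizes that assortments make available.

## 6 Conclusion

Combinatorial RL remains tractable when users plan ahead, provided the agent can make randomized, history-dependent promises. Without either ingredient, learning takes exponentially many episodes. Our upper bound assumes a known discount factor and a fixed initial state. Removing these assumptions and determining the optimal polynomial remain open.

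# Appendix

## A Efficient Combinatorial Optimization

We solve (4) by knapsack rounding, as is common in assortment optimization (Désir, Goyal and Zhang, 2022). By Lemma B.4, all points of the polygons have coordinates bounded by $L$.

Let $\eta=\rho/(cL)$ for a large absolute constant $c$. Replace each polygon by an $\eta$-net of its own points. This loses $O(L\eta)$ in the objective.

For each $\ell$ on an $\eta$-grid of $[-2L,2L]$, give a point $(Q,U)$ the weight $e^{U-\ell}$, rounded down to a multiple of $\eta/(N+1)$. Consider selections of one point for $a_0$ and one point for each of at most $M$ other items, with total rounded weight in $[1-2\eta,1+2\eta]$. Among them, maximize

$$
v_j^{(1)}\sum_ae^{U_a-\ell}Q_a+v_j^{(2)}\beta\ell. \tag{6}
$$

A dynamic program over the item index, the number of selected items and the accumulated weight does this in polynomial time.

Every feasible selection has unrounded weight $1+O(\eta)$, so (6) is within $O(L\eta)$ of its true objective. The best selection from the nets is feasible for the grid point nearest to its value of $\log\sum_ae^{U_a}$. The best output over the grid is therefore $\rho$-optimal. A linear program recovers the weights $\chi_a$.

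## B Proof of Theorem 5.1

### B.1 Notations and Preliminaries

The symbol $\lesssim$ hides constants depending only on $B$. We use $H\le L$ and $\bar W\le L$ throughout. We assume

$$\rho\le 1/(20LH^2),$$

since otherwise the theorem follows from $\mathrm{Regret}(K)\le HK$. For the analysis, we continue the algorithm until it has played $K$ main episodes. This can only increase the regret.

A *choice process* is a sequence $x_1,a_1,x_2,\dots,x_\tau$ with $\tau\le H+1$, in which each node records the history. The node $x_\tau$ is terminal and has a prescribed value $W(x_\tau)$. The other nodes have utilities $u(x,a)$, and choices follow (1).

When comparing choice processes, we keep the law of $x_1$ and the law of $x_{h+1}$ given $(x_h,a_h)$ fixed. Changing terminal values has the same effect on choices as adding the conditional expectation of that change to the preceding utility.

### B.2 Bounds for the Dynamic Preference Model

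**Lemma B.1 (Perturbing utilities).** Let $\mathbb E_t$ refer to a choice process with utilities $u+t\Delta$, for $t\in[0,1]$. Write $\Delta_h=\Delta(x_h,a_h)$, $\|\Delta\|_1=\sum_{h<\tau}|\Delta_h|$ and $\|\Delta\|_2^2=\sum_{h<\tau}\Delta_h^2$. Let $F$ be a bounded function of the trajectory.

(a) If $\sup|\Delta|\le1/(2H^2)$, the likelihood ratio between any two of these processes is at most $e$.

(b) The quantity $|\frac{d}{dt}\mathbb E_tF|$ is at most $2H\|F\|_\infty\mathbb E_t\|\Delta\|_1$. It is also at most $H(\mathbb E_tF^2\cdot\mathbb E_t\|\Delta\|_2^2)^{1/2}$.

(c) $|\frac{d^2}{dt^2}\mathbb E_tF|\le3H^3\|F\|_\infty\mathbb E_t\|\Delta\|_2^2$.

(d) $\frac{d}{dt}\mathbb E_tF=\mathbb E_t\sum_{h<\tau}\big(\mathbb E_t[F\mid x_h,a_h]-\mathbb E_t[F\mid x_h]\big)\sum_{h\le h'<\tau}\beta^{h'-h}\Delta_{h'}$.

*Proof.* Dots denote derivatives in $t$, and the subscript $h$ denotes evaluation at step $h$ of the trajectory. Differentiating (1) gives

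$$
\dot\ell_h=\mathbb E_t[\dot U_h\mid x_h],\qquad 
\dot U_h=\mathbb E_t\Big[\sum_{h\le h'<\tau}\beta^{h'-h}\Delta_{h'}\,\Big|\,x_h,a_h\Big].
$$

The derivative of the log-likelihood is $S=\sum_{h<\tau}(\dot U_h-\dot\ell_h)$, a sum of martingale differences. Hence

$$
|S|\le2H^2\sup|\Delta|,\qquad \mathbb E_t|S|\le2H\,\mathbb E_t\|\Delta\|_1,\qquad 
\mathbb E_tS^2=\mathbb E_t\sum_{h<\tau}\mathrm{Var}_t(\dot U_h\mid x_h)\le H^2\,\mathbb E_t\|\Delta\|_2^2 .
$$

The first bound gives (a). Since $\frac d{dt}\mathbb E_tF=\mathbb E_t[FS]$, the other two give (b). The $h$-th term of $\mathbb E_t[FS]$ is the expected covariance, given $x_h$, of $\mathbb E_t[F\mid x_h,a_h]$ and $\dot U_h$. This gives (d).

Differentiating again,

$$
\ddot\ell_h=\mathrm{Var}_t(\dot U_h\mid x_h)+\mathbb E_t[\ddot U_h\mid x_h],\qquad \ddot U_h=\beta\,\mathbb E_t[\ddot\ell_{h+1}\mid x_h,a_h],
$$

where derivatives are zero from step $\tau$ on. Thus $\ddot\ell_h$ and $\ddot U_h$ are nonnegative, and each has mean at most $\mathbb E_tS^2$. It follows that $\mathbb E_t|\dot S|\le2H\,\mathbb E_tS^2$. Now (c) follows from $\frac{d^2}{dt^2}\mathbb E_tF=\mathbb E_t[F(S^2+\dot S)]$. ∎

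The next lemma handles large changes in value.

**Lemma B.2 (Raising terminal values).** Raise the terminal values on a set $\mathcal X$ of terminal nodes by amounts in $[0,\bar W]$, and mark the new process by $+$. Then $\xi=\ell^+-\ell$ satisfies

$$
0\le\xi(x_h)\le\bar W\,\mathbb E^+[\beta^{\tau-1-h}\mathbf 1_{\mathcal X}\mid x_h].
$$

The two choice distributions at $x$ have total variation distance at most $\xi(x)$. The two trajectory laws have total variation distance at most $H\bar W\,\mathbb P^+(\mathcal X)$.

*Proof.* Backward induction gives $U^+\ge U$, so $\xi\ge0$. Convexity of log-sum-exp gives

$$\xi(x)\le\sum_a\mathcal P^+(a\mid x)\big(U^+(x,a)-U(x,a)\big).$$

Unrolling this inequality proves the upper bound. Next, $\mathcal P^+(a\mid x)\ge e^{-\xi(x)}\mathcal P(a\mid x)$, so the one-step distance is at most $1-e^{-\xi(x)}\le\xi(x)$.

Finally, coupling the choices step by step bounds the distance between trajectory laws by the expected sum of one-step distances, under either law. We take this expectation under $\mathbb P^+$. ∎

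The following lemma is the source of the polynomial dependence on $H$.

**Lemma B.3 (Escorts succeed).** Fix a path of states, items and modes that starts at step $h$ and first meets an unknown state at step $\tau>h$. Suppose $\beta^{\tau-1-h}>1/(2LH)$. An escort started at the beginning of the path follows it and then probes with probability at least $\zeta/2$ times the probability of the path under $\widetilde{\mathcal P}$, $\chi$ and the true transitions.

*Proof.* Note that $f_l=\beta(1+f_{l+1})$. By backward induction, the prize awarded at step $l$ has user value at least $\omega f_l$.

We claim that an escort at step $l$, before its lottery, has user value at least $\omega f_l/2$. This holds at $l=H+1$. It also holds whenever the prize probability is $1/2$, because user values are nonnegative.

In the remaining case, $q_l\,\omega f_l/2=\beta(\omega/2+B)$. If the prize is not awarded, the user can comply and continue the escort. By induction, her value is then at least

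$$\beta(\omega f_{l+1}/2-B)=\omega f_l/2-\beta(\omega/2+B).$$

Her value before the lottery is therefore at least

$$
\frac{\omega f_l}{2}+\frac{q_l\,\omega f_l}{2}-(1-q_l)\beta\Big(\frac\omega2+B\Big)\ge\frac{\omega f_l}2,
$$

which proves the claim.

Refusing the offered item has value zero. The user thus complies at step $l$ with probability at least $(1+e^{B-\omega f_{l+1}/2})^{-1}$. For $x\ge0$ we have

$$\log(1+e^{B-x})\le B+1,\qquad x\log(1+e^{B-x})\le(B+1)^2,$$

as one checks separately for $x\le B$ and $x>B$. So the negative logarithm of the probability that the escort survives step $l$ is at most

$$
2q_l+\log(1+e^{B-\omega f_{l+1}/2})\le\frac{2+4B/\omega+B+1+2(B+1)^2/\omega}{1+f_{l+1}}\le\frac{\gamma}{1+f_{l+1}} .
$$

With $n=H-l+1$,

$$
\frac1{1+f_{l+1}}=1-\beta+\frac{\beta^n}{1+\beta+\dots+\beta^{n-1}}\le1-\beta+\frac1n .
$$

The hypothesis and $\beta\le e^{-(1-\beta)}$ give $(\tau-h)(1-\beta)\le1+\log(2LH)$. The terms $1/n$ sum to at most $1+\log H$. The escort therefore survives steps $h,\dots,\tau-1$ with probability at least $(2e^2LH^2)^{-\gamma}=\zeta$. It then probes with probability $1/2$. ∎

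### B.3 Confidence Intervals and Good Events

We use Hoeffding's inequality and three further facts. They are applied $\mathrm{poly}(K,D,L)$ times in total. We give each application a failure probability $\delta'$ with $\log(1/\delta')\lesssim\iota$, so that the total failure probability is at most $\delta$.

**(F1)** (Abbasi-Yadkori et al., 2011, Theorem 1.) Let $\varphi_k$, $k\le n\le K$, be predictable vectors of norm at most 1 in dimension at most $D$. Let $\eta_k$ be martingale differences bounded by $\sigma$. With probability at least $1-\delta'$,

$$\Big\|\sum\eta_k\varphi_k\Big\|^2_{(\lambda I+\sum\varphi_k\varphi_k^\top)^{-1}}\le\sigma^2\big(D\log(1+K)+2\log(1/\delta')\big).$$

**(F2)** Let $X_k\in[0,1]$ be adapted. With probability at least $1-\delta'$, for all $n$, each of $\sum_{k\le n}X_k$ and $\sum_{k\le n}\mathbb E_{k-1}X_k$ is at most twice the other plus $2\log(2/\delta')$. This is Ville's inequality combined with $\mathbb Ee^{X}\le e^{2\mathbb EX}$ and $\mathbb Ee^{-X}\le e^{-\mathbb EX/2}$.

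**(F3)** For adapted vectors of norm at most 1 in dimension at most $D$, and all $n\le K$, the matrices $\lambda I+\sum\varphi_k\varphi_k^\top$ and $\lambda I+\sum\mathbb E_{k-1}\varphi_k\varphi_k^\top$ are within a factor 2 of each other. To see this, apply (F2) to $(w^\top\varphi_k)^2$ for all $w$ in a $1/K$-net of the sphere. The additive error is $O(D\iota)$, which $\lambda$ absorbs.

Put $\bar z_{h,j}(s,a)=(r_h(s,a),0)+\mathbb E[z_{h+1,j}(s')\mid s,a]$. Call a phase *accurate* if the following hold.

- **(A1)** $\theta^\star$ lies in the convex hull of the candidates, and every candidate satisfies $\|\theta-\theta^\star\|_\Omega\le\alpha$.
- **(A2)** For every candidate and all $h,j,s,a$, we have $\|\hat z_{h,j}(s,a)-\bar z_{h,j}(s,a)\|_\infty\le b_h(s,a)$.
- **(A3)** Every $z_{h,j}(s)$, and every point of $Z_h(s,a)$ at a known state, has coordinates bounded by $L$ in absolute value.

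Since $\Omega\succeq\mathrm{diag}(G_1,\dots,G_H)$, property (A1) implies that at known states

$$
|\phi(s,a)^\top(\theta_h-\theta_h^\star)|\le\alpha m_h(s)\le\frac1{12H^2},\qquad b_h(s,a)\le\frac1{12H^2}. \tag{7}
$$

For a point $(Q,U)\in Z_h(s,a)$ with weights $\chi$, define the *imagined* reward and utility by

$$(\tilde r,\tilde u)=(Q,U)-\mathbb E_{j'\sim\chi,\,s'\sim\mathbb P_h(\cdot\mid s,a)}\,z_{h+1,j'}(s').$$

Property (A2) and (3) imply

$$
\big\|(\tilde r,\tilde u)-\big(r_h(s,a)+\Gamma_h(s),\ \phi(s,a)^\top\theta_h\big)\big\|_\infty\le2b_h(s,a)+2\rho. \tag{8}
$$

**Lemma B.4 (Accuracy).** Suppose every phase $i'<i$ is accurate and satisfies $|y_{i'}-g_{i'}^\top\theta^\star|\le C$. Then $i\le T$ for a fixed $T\lesssim DH\iota$. Outside the failure events above, phase $i$ is accurate.

*Proof.* *Number of phases.* By (A3), $\|\hat g\|_2\le2LH^2\le C$ in earlier phases. So all eigenvalues of $\Lambda_h$, $G_h$ and $\Omega$ lie in $[\lambda,\lambda+K+K^2]$. For $X\succeq0$ we have $\det(I+X)\ge1+\operatorname{tr}X$. Each completed phase therefore at least doubles $\det\Omega\cdot\prod_h\det\Lambda_h\det G_h$. This proves $i\lesssim DH\iota$.

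*Replay matrices.* A replayed dataset has the same sum of conditional second moments as the earlier main episodes. By (F3), its Gram matrices satisfy $\Lambda'_h\succeq\Lambda_h/4$ and $G'_h\succeq G_h/4$.

*Property (A1).* The logistic loss has curvature at least $e^{-B}/4$ on $[-B,B]$. Let $\epsilon=\hat\theta_h-\theta_h^\star$, and let $\eta_k$ be the centered probe responses. Optimality of $\hat\theta_h$ gives

$$
\frac{e^{-B}}8\big(\|\epsilon\|_{G_h'}^2-4\lambda B^2\big)\le\Big\|\sum\eta_k\phi_k\Big\|_{(G_h')^{-1}}\|\epsilon\|_{G_h'} .
$$

By (F1), $\|\epsilon\|^2_{G_h}\lesssim D\iota$. Consequently,

$$\|\theta^\star-\bar\theta\|_\Omega^2=\mathcal L(\theta^\star)-\mathcal L(\bar\theta)\lesssim DH\iota+T\lesssim DH\iota.$$

For large $c_2$, this gives $\|\theta^\star-\bar\theta\|_\Omega\le\alpha/(2\sqrt{dH})$. Thus $\|\Omega^{1/2}(\theta^\star-\bar\theta)\|_1\le\alpha/2$, and (A1) follows.

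*Properties (A2) and (A3).* We use backward induction on $h$. Given the earlier phases, $z_{h+1,j}$ depends only on $\mathcal D_0,\mathcal D_{h+1},\dots,\mathcal D_H$, so it is independent of $\mathcal D_h$. If it is bounded by $L$, each coordinate of $\bar z_{h,j}$ is linear in $\psi$ with coefficient norm at most $2L\sqrt D$. By (F1), the ridge error is at most

$$O\big(L\sqrt{D\iota}+L\sqrt{\lambda D}\big)\,\|\psi(s,a)\|_{(\Lambda_h')^{-1}}\le b_h(s,a).$$

This proves (A2) at step $h$. Then (7) and (8) give $|\tilde r|\le2$ and $|\tilde u|\le B+1$ at known states. One backward step therefore increases the bound on the first coordinate by at most 2, and on the second by at most $B+1+\log(M+1)$. At unknown states the bounds are $H$ and $\bar W$. Both coordinates stay below $L$, which proves (A3). ∎

### B.4 Optimism

**Lemma B.5 (Optimism).** In an accurate phase, $\widetilde V_i\ge V^\star-\rho$.

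*Proof.* Fix any policy $\pi$. Stop it at the first unknown state, before the offer is drawn, and use the true continuation values of both parties as terminal values. Let $F\in[0,H]$ be the reward collected before stopping plus the agent's terminal value. Let $\mathbb E_\theta$ refer to this choice process with utilities $\phi^\top\theta_h$. Then $\mathbb E_{\theta^\star}F=V^\pi$.

For each candidate $\theta$, Taylor's theorem, (7) and Lemma B.1(a),(c) give

$$
\mathbb E_\theta F\ge V^\pi+\big(\nabla_\theta\mathbb E_\theta F|_{\theta^\star}\big)^\top(\theta-\theta^\star)-\frac{3e}2H^4\alpha^2\,\mathbb E_\theta\sum_{h<\tau}m_h(s_h)^2 .
$$

By (A1), the linear term is nonnegative for some candidate. Fix that candidate. Since $3e/2<5$,

$$
\mathbb E_\theta\Big[F+\sum_{h<\tau}\Gamma_h(s_h)\Big]\ge V^\pi. \tag{9}
$$

Let $y$ be a history ending in state $s$ at step $h$. Let $z(y)$ be the pair of continuation values in this process, with the bonuses $\Gamma$ included in the agent's reward. As in Lemma B.4, its coordinates are bounded by $L$. We claim that

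$$
\langle v_j,z(y)\rangle\le\langle v_j,z_{h,j}(s)\rangle+\rho\qquad\text{for all }j. \tag{10}
$$

This is immediate at step $H+1$ and at unknown states.

Suppose $s$ is known and (10) holds at step $h+1$. Fix a node $x$ following $y$ and an offered item $a$. Put $z'=(r_h(s,a),0)+\mathbb E[z(y')\mid x,a]$, where $y'$ is the next history. Then $\langle v_j,z'-\bar z_{h,j}(s,a)\rangle\le\rho$ for every $j$.

Any unit vector $v$ is within distance $3.15/J$ of some $v_j$. For that $j$,

$$\langle v,z'-\bar z_{h,j}(s,a)\rangle\le\rho+2\sqrt2L\cdot3.15/J\le2\rho.$$

By the separating hyperplane theorem, $z'$ is within $2\rho$ of $\operatorname{conv}_j\{\bar z_{h,j}(s,a)\}$. By (A2), the pair of item values $z'+(\Gamma_h(s),\phi(s,a)^\top\theta_h)$ lies in $Z_h(s,a)$.

The value pair at $x$ is therefore feasible in (4). Averaging over $x$ proves (10). Taking $j=1$ at the root and using (9) completes the proof. ∎

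### B.5 Approximation Error of the Plan

**Lemma B.6 (Prediction error).** In an accurate phase, with $\mathbb E$ denoting expectation over one episode of $\pi_i$,

$$
\big|V^{\pi_i}+\mathbb E[\hat g]^\top(\theta^i-\theta^\star)-\widetilde V_i\big|\lesssim L^4\rho+\frac{L^9\alpha^2}{\rho\zeta}\,\mathbb E I .
$$

*Proof.* Stop the episode when the plan is left, and let $\mathcal X$ be the event of an exit. The real choice process $\mathbb P$ has utilities $u$ and the true continuation values at terminal nodes. These values are zero at exits.

The imagined process $\widetilde{\mathbb P}$ has utilities $\tilde u$ and terminal values $W_{\tau,j_\tau}(s_\tau)$. By backward induction, its choice probabilities are exactly $\widetilde{\mathcal P}$. Likewise,

$$\widetilde R=\sum_{h<\tau}\tilde r_h+V_{\tau,j_\tau}(s_\tau)$$

satisfies $|\widetilde R|\le2L$ and

$$
\widetilde{\mathbb E}\widetilde R=\widetilde V_i,\qquad 
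\widetilde{\mathbb E}[\widetilde R\mid x_h,a_h]-\widetilde{\mathbb E}[\widetilde R\mid x_h]=Q_{a_h}-V_{h,j_h}(s_h). \tag{11}
$$

A probe or escort starts with probability $2\rho$ at each step. There the real and imagined terminal values differ by at most $2L$. We absorb this difference into the preceding utility. The imagined process is then obtained from the real one by two changes:

- exit values are raised by amounts in $[0,\bar W]$;
- utilities are changed by $\Delta+\Delta'$, where $\Delta=\phi^\top(\theta^i_h-\theta^\star_h)$ and, by (8), $|\Delta'|\le2b_h+5L\rho$.

By (7) and the bound on $\rho$, we have $|\Delta|+|\Delta'|\le1/(2H^2)$. Let $\mathbb P^+$ make only the first change, and let $\mathbb P^-$ make only the second. By Lemma B.1(a), the pairs $(\mathbb P^+,\widetilde{\mathbb P})$ and $(\mathbb P^-,\mathbb P)$ have likelihood ratios at most $e$.

Write $p$, $\tilde p$ and $p^-$ for the exit probabilities under $\mathbb P$, $\widetilde{\mathbb P}$ and $\mathbb P^-$. Unindexed sums below run over $h<\tau$.

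**Part 1: imagined exits.** Apply Lemma B.2 to $\mathbb P^-$ and $\widetilde{\mathbb P}$, and put $\Xi=\mathbb E^-\sum\xi(x_h)$. Consider the hybrid process whose first $h-1$ choices follow $\mathbb P^-$ and whose later choices follow $\widetilde{\mathbb P}$. By stepwise coupling, it is within $\Xi$ of $\mathbb P^-$ in total variation. Hence

$$
\tilde p\le p^-+\Xi,\qquad 
\mathbb E^-\big[\mathbf 1\{h<\tau\}\,\widetilde{\mathbb P}(\mathcal X\mid x_h)\big]\le p^-+\Xi\quad\text{for all }h. \tag{12}
$$

Let $\nu(x_h)=\widetilde{\mathbb P}\big(\mathcal X,\ \beta^{\tau-1-h}>1/(2LH)\mid x_h\big)$. This is the imagined probability of an exit that is near enough to matter to the user. Lemma B.2 gives

$$\xi(x_h)\le L\,\nu(x_h)+\frac1{2H}\widetilde{\mathbb P}(\mathcal X\mid x_h).$$

Summing over $h$ and using (12), we get $\Xi\le L\,\mathbb E^-\sum\nu(x_h)+\frac12(p^-+\Xi)$. Solving for $\Xi$ and passing from $\mathbb P^-$ to $\mathbb P$ yields

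$$
\tilde p\le2e\Big(p+L\,\mathbb E\sum\nu(x_h)\Big). \tag{13}
$$

**Part 2: information.** A probed item is chosen with probability at least $1/(1+e^B)$. So a probe at $(h,s)$ contributes at least $m_h(s)^2/(1+e^B)$ to $I$ in expectation.

At every arrival with the plan in force, a probe and an escort each start with probability $\rho$. By Lemma B.3, an escort started at a known state ends by probing an unknown state with probability at least $\zeta\nu/2$. Here $\nu$ depends only on the current step, state and mode. Therefore

$$
\mathbb EI\gtrsim\rho\Big(\mathbb E\sum m_h(s_h)^2+m_0^2\,p+\zeta m_0^2\,\mathbb E\sum\nu(x_h)\Big).
$$

Together with (13) and the Cauchy–Schwarz inequality, this gives

$$
\mathbb E\sum m_h^2\lesssim\frac{\mathbb EI}\rho,\qquad 
p+\tilde p\lesssim\frac{L^5\alpha^2\,\mathbb EI}{\rho\zeta},\qquad 
\mathbb E\sum b_h\le\alpha\sqrt{H\,\mathbb EI}\le\rho+\frac{H\alpha^2\,\mathbb EI}{\rho}. \tag{14}
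$$

**Part 3: linearization.** Let $X=\hat g^\top(\theta^i-\theta^\star)$. By (5), $|X|\le2LH\|\Delta\|_1\le L$. Let $\mathbb E_t$ refer to the imagined process with $t\Delta$ subtracted from its utilities, and set

$$\Phi(t)=\mathbb E_t\widetilde R+t\,\mathbb E_tX.$$

By (11) and Lemma B.1(d), $\Phi(0)=\widetilde V_i$ and $\Phi'(0)=-\widetilde{\mathbb E}X+\widetilde{\mathbb E}X=0$. Moreover,

$$\Phi''=(\mathbb E_t\widetilde R)''+2(\mathbb E_tX)'+t\,(\mathbb E_tX)''.$$

Apply Lemma B.1(c) to the outer terms. For the middle term, use the second bound in Lemma B.1(b) and $X^2\le4L^2H^3\|\Delta\|_2^2$. This gives $|\Phi''(t)|\lesssim LH^3\,\mathbb E_t\|\Delta\|_2^2$.

Removing $\Delta'$ as well takes us from $\mathbb E_1$ to $\mathbb E^+$, and the first bound in Lemma B.1(b) controls this change. All intermediate processes have likelihood ratio at most $e$ with $\mathbb P^+$. Thus

$$
\big|\mathbb E^+[\widetilde R+X]-\widetilde V_i\big|\lesssim\mathbb E^+\big[LH^3\|\Delta\|_2^2+LH\|\Delta'\|_1\big].
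$$

Both random variables under $\mathbb E^+$ are bounded by $O(L)$. By Lemma B.2, $\mathbb P^+$ and $\mathbb P$ are within $eHL\tilde p$ in total variation. We may therefore replace $\mathbb E^+$ by $\mathbb E$ on both sides at a cost $O(L^3\tilde p)$.

Finally, $\mathbb P(\tau\le H)\le p+2H\rho$. By (8),

$$
|\mathbb E\widetilde R-V^{\pi_i}|\le\mathbb E\sum(\Gamma_h+2b_h+2\rho)+2L(p+2H\rho).
$$

Combining these bounds and using $|\Delta_h|\le\alpha m_h$, the quantity in the lemma is

$$\lesssim L^4\Big(\alpha^2\,\mathbb E\sum m_h^2+\mathbb E\sum b_h+\rho+p+\tilde p\Big).$$

Substituting (14) finishes the proof. ∎

### B.6 Proof of Theorem 5.1

We maintain the hypothesis of Lemma B.4 by induction. Suppose phase $i$ is accurate. Given its plan, its main episodes are independent and identically distributed. We apply the concentration bounds simultaneously for all lengths $n\le K$, so that they hold at the stopping time $n_i$.

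Each episode has $I\le(H+1)/\lambda$. The stopping rule gives $\sum I\le1+(H+1)/\lambda$, so (F2) yields $n_i\,\mathbb EI\lesssim H$. Also,

$$
y_i-g_i^\top\theta^\star=\sum\big(R+\hat g^\top(\theta^i-\theta^\star)-\widetilde V_i\big),
$$

and the summands are $O(L)$. Lemma B.6 and Hoeffding's inequality bound the absolute value of this sum by

$$O\big(L^4\sqrt K+L^{10}\alpha^2\sqrt K/\zeta+L\sqrt{K\iota}\big).$$

Applying Hoeffding's inequality to $R$ as well, and taking $c_3$ large, we obtain

$$
|y_i-g_i^\top\theta^\star|\le C,\qquad \Big|\sum R-n_iV^{\pi_i}\Big|\le C. \tag{15}
$$

This closes the induction. With probability at least $1-\delta$, all phases are accurate, and there are at most $T$ of them.

The stopping rule and $\|\hat g\|_2\le C$ give $\|g_i\|_{\Omega^{-1}}\le2C$. By Lemma B.5, (15) and (A1),

$$
n_i(V^\star-V^{\pi_i})\le n_i\rho+C+g_i^\top\theta^i-y_i\le n_i\rho+2C+g_i^\top(\theta^i-\theta^\star)\lesssim\alpha C .
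$$

Each batch of main episodes is replayed at most $(H+1)T$ times. Since $1/\zeta\lesssim L^{3\gamma}$,

$$
\mathrm{Regret}(K)\lesssim HT^2\alpha C\lesssim\iota^{7/2}D^5L^{16+3\gamma}\sqrt K .
$$

Each phase solves $H$ convex logistic regressions and computes $2dH$ plans. Each plan requires $O(HJ)$ ridge regressions and $O(KHJ)$ calls to the routine of Appendix A. Playing an episode requires at most $H$ further calls. The running time is therefore polynomial. ∎

## C Proof of Theorem 5.2

### C.1 Construction of Transitions, Rewards and Preferences

Let $H=2n$. Set $b=5$ in case 1 and $b=\log H$ in case 2. For large $H$, we have $b\ge5$ in both cases.

The states are $(h,\mathrm{in})$ and $(h,\mathrm{out})$, and the episode starts at $(1,\mathrm{in})$. A user who is out stays out. At steps $h\le n$, a user who is in stays in only by choosing $a_1$. At later steps she stays in whatever she chooses. The agent receives reward 1 when the user moves to $(n+1,\mathrm{in})$, an event we call *entry*. All other rewards are zero.

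This is a linear MDP with $d^{\rm lin}=2$, where $\psi(s,a)$ is the basis vector indicating whether the next state is in or out.

The instance is indexed by $\varepsilon\in\{\pm1\}^H$. At $(h,\mathrm{in})$ with $h>n$, the items $a_1$ and $a_2$ have utilities $\varepsilon_hb$ and $-\varepsilon_hb$. Everywhere else both have utility $-b$. These utilities are realized by $\theta_h^\star=b(\varepsilon_h,1)$ and the features $(\pm1,0)$ and $(0,-1)$. Note that $\|\theta_h^\star\|_2=\sqrt2\,b\le B$.

The value $V_\varepsilon^\pi$ is the entry probability. Below, $\mathbb E_\varepsilon$ averages over uniform $\varepsilon$.

Under a deterministic policy, the probabilities in (1) telescope. A complete path then has probability proportional to its *weight*, the exponential of its total utility (Fosgerau et al., 2013).

Consider the deterministic Markov policy that offers $a_1$ in the first half, offers the preferred item in the second half, and idles at out states. The entering paths have total weight $e^{-bn}(1+e^b)^n\ge1$. The others have total weight $\sum_{l<n}e^{-bl}\le2$. Thus $V^\star_\varepsilon\ge1/3$.

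### C.2 Bound on the Entry Probability

**Lemma C.1.** In each case, every permitted policy $\pi$ satisfies

$$\mathbb E_\varepsilon V_\varepsilon^\pi\le\bar W(0.68)^n+e^{b/2}(3/4)^{n/2}.$$

*Proof.* We first show that, under any policy, every history $y$ ending at $(n+1,\mathrm{in})$ satisfies

$$
\mathbb E_\varepsilon e^{W(y)}\le(1+\cosh b)^n\le(0.51\,e^b)^n. \tag{16}
$$

For a history $y$ at an in state with $h>n$, Jensen's inequality gives

$$e^{W(y)}\le\mathbb E_{x\mid y}\sum_{a\in A}e^{u_h(s,a)}e^{W(y')},$$

where $y'$ follows $(x,a)$. The first factor depends only on $\varepsilon_h$, and the second only on later signs. The mean of the first factor is 1 for $a_0$ and $\cosh b$ for either item. Backward induction proves (16).

**Deterministic policies.** At most one history $y$ leads to entry. The entering paths have total weight $e^{-bn+W(y)}$, while the path that always chooses $a_0$ has weight 1. By (16), $\mathbb E_\varepsilon V^\pi_\varepsilon\le0.51^n$, which suffices.

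**The remaining policies.** There are numbers $o_1\ge o_2\ge\dots\ge0$ such that every history ending at $(h,\mathrm{out})$ has user value in $[o_h,o_h+1]$. For a Markov policy, take $o_h$ to be the value of that state. It is nonincreasing in $h$ because $a_0$ is always available. In case 2, take $o_h=0$, since these values are at most $H\log(1+e^{-b})\le1$.

Let $\mathbb Q$ be the law of the agent's offers and messages when the user always chooses $a_1$, stopped if $a_1$ is not offered. This law does not depend on $\varepsilon$.

Put $X_{n+1}=n(b+\log\frac34)$, and call an entry history *good* if its user value exceeds $X_{n+1}$. By (16) and Markov's inequality,

$$\mathbb E_\varepsilon\mathbb Q(\text{good})\le(0.51/0.75)^n=0.68^n.$$

Let $g(y)=\mathbb Q(\text{good}\mid y)$, which is a martingale under $\mathbb Q$. Define $X_h\ge1$ backward by $e^{X_h}=e+e^{X_{h+1}-b}$. We claim that every history $y$ ending at $(h,\mathrm{in})$, with $h\le n+1$, satisfies

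$$
W(y)\le o_h+X_h+\bar Wg(y). \tag{17}
$$

At $h=n+1$ this follows from the definition of good. For $h\le n$, a node offering $a_1$, followed by the history $y'$ if $a_1$ is chosen, has value at most

$$
o_{h+1}+\log\big(e+e^{X_{h+1}-b+\bar Wg(y')}\big)\le o_h+X_h+\bar Wg(y').
$$

Any other node has value at most $o_{h+1}+\log(e+e^{1-b})\le o_h+X_h$. Averaging over nodes proves (17).

Let $h_0=\lfloor n\log(4/3)/b\rfloor$. For $h\le h_0$, unrolling the recursion gives

$$e^{X_{h+1}}\le3+e^{bh}(3/4)^n\le4.$$

If also $g(y')\le1/\bar W$, then (17) shows that the user chooses $a_1$ at step $h$ with probability at most

$$e^{-b+W(y')-o_{h+1}}\le4e^{1-b}\le e^{-b/2}.$$

By the maximal inequality, $g$ ever exceeds $1/\bar W$ with $\mathbb Q$-probability at most $\bar W\,\mathbb Q(\text{good})$. The entry probability is the $\mathbb Q$-expectation of the product of the probabilities of choosing $a_1$. Hence

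$$V_\varepsilon^\pi\le\bar W\,\mathbb Q(\text{good})+e^{-bh_0/2}.$$

Averaging over $\varepsilon$ proves the lemma. ∎

### C.3 Proof of Theorem 5.2

Episodes without entry could still reveal $\varepsilon$, since the user's early choices depend on it. We now bound this information.

For a policy $\pi$, define a reference law by giving entry the terminal user value zero, and letting the user choose $a_0$ after entry. This law does not depend on $\varepsilon$. By Lemma B.2, the real and reference processes stopped at entry are within $H\bar W\,V_\varepsilon^\pi$ in total variation. The laws of complete episodes are therefore within $(H\bar W+1)V_\varepsilon^\pi$.

By Lemma C.1, there is an absolute $c'>0$ such that, for large $H$ and every permitted $\pi$,

$$(H\bar W+1)\,\mathbb E_\varepsilon V_\varepsilon^\pi\le\eta:=e^{-c'H}.$$

Run the algorithm against the reference laws. The policies it then announces are independent of $\varepsilon$. Couple this run with the real one, episode by episode. Averaged over $\varepsilon$, the runs differ before episode $k$ with probability at most $(k-1)\eta$. The average expected value of the $k$-th policy in the real run is therefore at most $k\eta$.

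Since $V_\varepsilon^\star\ge1/3$, each episode $k\le1/(6\eta)$ contributes at least $1/6$ to the average regret. Later episodes contribute a nonnegative amount. Taking $c=c'/2$ and $H$ large, some $\varepsilon$ has expected regret at least $\frac16\min\{K,e^{cH}\}$. ∎
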